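\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{question}{Question}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{\mathtt{T}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\title{On the smooth singular value decomposition in second-order optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study second-order necessary optimality conditions that use only one Lagrange multiplier. Behling, Haeser, Ramos and Viana obtained such a condition under the Mangasarian-Fromovitz Constraint Qualification from two assumptions: the Jacobian of the active constraints has a smooth singular value decomposition, and its rank increases by at most one near the minimizer. The first assumption was later shown to be unnecessary. Here we keep it and remove the second. We prove that, however the rank behaves, there is a multiplier for which at least one eighth of the eigenvalues of the Hessian of the Lagrangian on the critical subspace are nonnegative. Without the smooth decomposition only one nonnegative eigenvalue can be guaranteed, and with it the fraction cannot be raised above one half. We also show that all the eigenvalues can be made nonnegative when the rank increases by at most two, but not when it increases by three. The main proof combines a degree argument with a theorem on two-member committees from voting theory.
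\end{abstract}

\noindent {\bf Keywords:} Nonlinear optimization, Second-order optimality conditions, Singular value decomposition, Index of a quadratic form, Undominated committees.

\noindent {\bf AMS Classification:} 90C46, 90C30, 15A63

\section{Introduction}

This paper considers how much second-order information about a local minimizer is carried by one Lagrange multiplier. The classical theory attaches a possibly different multiplier to each critical direction, while a numerical method has only one multiplier estimate at hand. It is therefore useful to know how many directions of negative curvature may remain, at a true minimizer, for the best choice of the multiplier.

We work with the problem
\begin{equation}
\label{problem}
\begin{array}{ll}
\mbox{minimize} & f(x),\\
\mbox{subject to} & h_i(x)=0,\ \ i=1,\dots,m,\\
& g_j(x)\leq0,\ \ j=1,\dots,p,
\end{array}
\end{equation}
whose data are of class $C^2$ on $\R^n$. Fix a feasible point $x^*$ at which $q$ inequalities are active. Let $J(x)\in\R^{(m+q)\times n}$ be the Jacobian of the equality constraints and of these $q$ inequalities. We write $r$ for the rank of $J(x^*)$ and $S(x^*):=\Ker J(x^*)$ for the critical subspace. The rank \emph{increases by at most $k$} if $J(x)$ has rank at most $r+k$ for all $x$ near $x^*$. The Mangasarian-Fromovitz Constraint Qualification (MFCQ) asks that the vectors $\nabla h_i(x^*)$ be linearly independent and that some $d$ orthogonal to them satisfy $\nabla g_j(x^*)^\T d<0$ for all active $j$. The Weak Second-order Optimality Condition (WSOC) asks for one multiplier at which the Hessian of the Lagrangian is positive semidefinite on $S(x^*)$.

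Andreani, Mart\'{\i}nez and Schuverdt \cite{ams} conjectured that WSOC holds at a local minimizer if MFCQ holds and the rank increases by at most one. Behling, Haeser, Ramos and Viana \cite{bhrv} proved this when $J(x)$ has a smooth singular value decomposition (SVD). Mascarenhas \cite{masc} then proved the full conjecture, so the smooth SVD turned out to be a removable technical assumption. We have found no work that examines the opposite possibility.

\begin{question}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ, and let $J(x)$ have a smooth SVD around $x^*$. What does a single Lagrange multiplier guarantee if the rank is allowed to increase by more than one?
\end{question}

We give the following answer, where the rank increases by at most $k$ and eigenvalues are those of the Hessian of the Lagrangian on $S(x^*)$.
\begin{enumerate}
\item Some multiplier has at most $7k/8$ negative eigenvalues. Whatever the value of $k$, some multiplier has at least $\frac18\dim S(x^*)$ nonnegative eigenvalues (Theorem \ref{main}).
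\item There are problems where every multiplier has at least $\lfloor (k-1)/2\rfloor$ negative eigenvalues (Theorem \ref{lower}). This is the exact worst case for $k\leq5$ and for $k=7$.
\item In particular, WSOC holds for $k\leq2$ and may fail for $k=3$ (Corollary \ref{wsoc} and Example \ref{three}).
\end{enumerate}
The first item is our main result. Under MFCQ alone, every multiplier may have all but one of its eigenvalues negative, in any dimension (Example \ref{nosvd}). Thus the smooth SVD raises the guaranteed number of nonnegative eigenvalues from one to a fixed proportion. We do not determine the best proportion, which lies between $1/8$ and $1/2$.

The reason for this behavior is that, in the coordinates given by the right singular vectors, a change of multiplier affects only the diagonal of the Hessian. Changing the signs of the coordinates then shows that, if negative eigenvalues were too numerous, any two multipliers would be exceeded by a third one in most diagonal entries. A result of Song, Nguyen and Lin \cite{snl} on elections excludes this.

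Section \ref{sec:review} fixes the notation and reviews earlier results. Section \ref{sec:question} answers the Question, and Section \ref{sec:final} lists what remains open.

\section{Second-order optimality conditions}
\label{sec:review}

We denote the canonical vectors by $e_i$, the diagonal matrix with diagonal $t$ by $\Diag(t)$, and $\max\{\tau,0\}$ by $\tau^+$. For a set $F$ of indices, $\R^F$ is the subspace of vectors that vanish outside $F$. The \emph{index} $\ind M$ of a symmetric matrix or quadratic form $M$ is its number of negative eigenvalues, that is, the largest dimension of a subspace on which it is negative definite.

Let $L(x,\lambda,\mu):=f(x)+\lambda^\T h(x)+\mu^\T g(x)$. The set of Lagrange multipliers is
$$\Lambda(x^*):=\{(\lambda,\mu)\in\R^m\times\R^p_+:\ \nabla_xL(x^*,\lambda,\mu)=0,\ \mu^\T g(x^*)=0\}.$$

\begin{definition}
For $(\lambda,\mu)\in\Lambda(x^*)$, we let $\ind(\lambda,\mu)$ be the index of the form $d\mapsto d^\T\nabla^2_{xx}L(x^*,\lambda,\mu)d$ on $S(x^*)$.
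\end{definition}

Hence WSOC says that some multiplier has index zero. The only optimality result used in our proofs is the following classical one.

\begin{theorem}[see \cite{bs}]
\label{basic}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ. Then $\Lambda(x^*)$ is nonempty, convex and compact, and
$$\max_{(\lambda,\mu)\in\Lambda(x^*)}d^\T\nabla^2_{xx}L(x^*,\lambda,\mu)d\geq0\quad\mbox{for all }d\in S(x^*).$$
\end{theorem}

Baccari and Trad \cite{bt} deduced WSOC from this and from Yuan's Lemma \cite{yuan} when $\Lambda(x^*)$ is a segment. Haeser \cite{haeser} allowed any multiplier set whose Hessians span a space of dimension at most two; see \cite{sx} for further extensions of Yuan's Lemma. In terms of the rank of the Jacobian, one has the following.

\begin{theorem}[Mascarenhas \cite{masc}]
\label{plusone}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ. If the rank increases by at most one, then WSOC holds.
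\end{theorem}

Andreani, Haeser, da Rosa and Silveira \cite{ahrs} recently weakened MFCQ in this statement, keeping the rank assumption. When WSOC is not available, the index can still be bounded. The next statement is the special case, under MFCQ, of a result for abnormal problems.

\begin{theorem}[Arutyunov \cite{aru}]
\label{corank}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ. Then some multiplier has index at most $m+q-r$.
\end{theorem}

See \cite{akp} for an improvement by one in the abnormal case. The number $m+q-r$ is never smaller than the actual increase of the rank, and it may exceed $\dim S(x^*)$. The next example, a routine extension of the counter-examples to WSOC in \cite{aru,ani}, shows how little holds in general.

\begin{example}
\label{nosvd}
Let $k\geq2$. By compactness, there are unit vectors $a^1,\dots,a^p\in\R^k$ with $\max_j(y^\T a^j)^2\geq\frac23\|y\|^2$ for all $y$. The origin is a minimizer, satisfying MFCQ, of
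$$\mbox{minimize }z,\quad\mbox{subject to }\ (y^\T a^j)^2-\tfrac23\|y\|^2-z\leq0,\ \ j=1,\dots,p.$$
The critical subspace is $\R^k\times\{0\}$ and the rank increases by at most $k$. On this subspace the Hessian of the Lagrangian is $2(X-\frac23I)$, where $X=\sum_j\mu_ja^j(a^j)^\T$ is positive semidefinite with trace one. At most one eigenvalue of $X$ reaches $\frac23$, so every multiplier has index at least $k-1$.
\end{example}

Quadratic forms that differ only on the diagonal also occur in semidefinite relaxation. There one looks for sign patterns that make the relaxation exact \cite{zhang,kk}, or for bounds on the optimal value \cite{nesterov}. We borrow the first idea in Theorem \ref{small}. Our main result needs no sign pattern, and it controls the number of negative eigenvalues rather than their size.

\section{The question}
\label{sec:question}

We begin by stating what we mean by a smooth SVD.

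\begin{assumption}
\label{svd}
In a neighborhood of $x^*$ we have $J(x)=U(x)\Sigma(x)V(x)^\T$, where the three factors are differentiable, $\Sigma(x)\in\R^{(m+q)\times n}$ is diagonal, and the square matrices $U(x^*)$ and $V(x^*)$ are nonsingular.
\end{assumption}

We write $u_i(x)$ and $v_i(x)$ for the columns of $U(x)$ and $V(x)$, and $\sigma_i(x)$ for the diagonal entries of $\Sigma(x)$, which may have either sign. An omitted argument stands for $x^*$.

Assumption \ref{svd} is weaker than \cite[Assumption 3.1]{bhrv}, which also requires $U(x^*)$ and $V(x^*)$ to have orthogonal columns, and
\begin{equation}
\label{order}
\sigma_i(x)=0\quad\mbox{whenever }i>\operatorname{rank}J(x).
\end{equation}
Orthogonality plays no role in our positive results, and our counter-examples with a smooth SVD have constant orthogonal $U$ and $V$. Condition \eqref{order} is only a numbering convention when the rank increases by at most one. In general it is a true restriction, whose effect is described in Corollary \ref{wsoc}.

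Let $\mathcal N$ and $\mathcal Z$ be the sets of indices $i\leq\min\{m+q,n\}$ with $\sigma_i\neq0$ and $\sigma_i=0$, respectively. Then
$$S(x^*)=\{d: v_i^\T d=0,\ i\in\mathcal N\},\qquad \Ker J(x^*)^\T=\{w: u_i^\T w=0,\ i\in\mathcal N\}.$$
The numbers $v_i^\T d$, $i\in\{1,\dots,n\}\setminus\mathcal N$, are linear coordinates on $S(x^*)$. We denote the corresponding basis of $S(x^*)$ by $\{b_i\}$.

\begin{definition}
An index $i\in\mathcal Z$ is a \emph{crossing} if $\nabla\sigma_i^\T d\neq0$ for some $d\in S(x^*)$.
\end{definition}

For $w\in\R^{m+q}$, let $H(w)$ be the derivative of $x\mapsto J(x)^\T w$ at $x^*$. It is a linear combination of Hessians of constraints, hence symmetric. The next proof differentiates the SVD as in \cite{bhrv}, and then uses this symmetry.

\begin{lemma}
\label{structure}
Under Assumption \ref{svd}, there are numbers $c_i$, $i\in\mathcal Z$, nonzero exactly at the crossings, such that for all $d\in S(x^*)$ and $w\in\Ker J(x^*)^\T$,
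\begin{equation}
\label{diag}
\nabla\sigma_i^\T d=c_i\,v_i^\T d,\qquad d^\T H(w)d=\sum_{i\in\mathcal Z}c_i\,(u_i^\T w)\,(v_i^\T d)^2.
\end{equation}
If the rank increases by at most $k$, there are at most $k$ crossings.
\end{lemma}

\begin{proof}
We differentiate the identity
$$w^\T J(x)d=\sum_i\sigma_i(x)\,(u_i(x)^\T w)\,(v_i(x)^\T d)$$
at $x^*$ in a direction $d'\in S(x^*)$. A term with $i\in\mathcal N$ has two factors that vanish at $x^*$, so it contributes nothing. Therefore
\begin{equation}
\label{bilinear}
d^\T H(w)d'=\sum_{i\in\mathcal Z}(\nabla\sigma_i^\T d')\,(u_i^\T w)\,(v_i^\T d).
\end{equation}
Given $i\in\mathcal Z$, let $w$ solve $U^\T w=e_i$, so that $w\in\Ker J(x^*)^\T$. The symmetry of $H(w)$ gives $(\nabla\sigma_i^\T d')(v_i^\T d)=(\nabla\sigma_i^\T d)(v_i^\T d')$. For $d'=b_i$ this is the first identity in \eqref{diag}, with $c_i:=\nabla\sigma_i^\T b_i$. The second one now follows from \eqref{bilinear}.

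For $d=\sum_i b_i$ and $i\in\mathcal Z$ we have $\sigma_i(x^*+\tau d)=c_i\tau+o(\tau)$. Since $U(x)$ and $V(x)$ remain nonsingular, the rank of $J(x^*+\tau d)$ is at least $r$ plus the number of crossings for small $\tau\neq0$.
\end{proof}

This reduces the Question to a statement about matrices.

\begin{definition}
Let $Q\in\R^{k\times k}$ be symmetric and let $K\subset\R^k$ be nonempty, convex and compact. Put $Q(t):=Q+\Diag(t)$. The pair $(Q,K)$ is \emph{admissible} if
$$\max_{t\in K}\,y^\T Q(t)y\geq0\quad\mbox{for all }y\in\R^k.$$
\end{definition}

\begin{lemma}
\label{reduction}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ and Assumption \ref{svd}, with $k$ crossings. If $k=0$, every multiplier has index zero. If $k\geq1$, there are an admissible pair $(Q,K)$ of order $k$ and a map $t$ from $\Lambda(x^*)$ onto $K$ such that $\ind(\lambda,\mu)=\ind Q(t(\lambda,\mu))$.
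\end{lemma}

\begin{proof}
Fix a reference multiplier. For $(\lambda,\mu)\in\Lambda(x^*)$, let $w\in\Ker J(x^*)^\T$ be $(\lambda,\mu)$ minus the reference multiplier, with the inactive components deleted. Put $t_i:=c_i\,u_i^\T w$ for each crossing $i$. This map is affine, so its image $K$ is convex and compact.

Split the coordinates of $d\in S(x^*)$ as $(y,z)$, where $y\in\R^k$ corresponds to the crossings. By Lemma \ref{structure}, there are matrices $B,C,D$, independent of the multiplier and with $B$ and $D$ symmetric, such that
\begin{equation}
\label{blocks}
d^\T\nabla^2_{xx}L(x^*,\lambda,\mu)d=y^\T(B+\Diag(t))y+2z^\T Cy+z^\T Dz.
\end{equation}
By Theorem \ref{basic}, the maximum of \eqref{blocks} over $K$ is nonnegative. Taking $y=0$ shows that $D$ is positive semidefinite, which settles the case $k=0$.

If $Dz=0$, then replacing $z$ by $\tau z$ with $\tau\to\pm\infty$ gives $z^\T Cy=0$ for all $y$. Hence $C=DX$ for some matrix $X$. With $Q:=B-X^\T DX$, the right-hand side of \eqref{blocks} equals
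$$y^\T Q(t)y+(z+Xy)^\T D(z+Xy).$$
This form has index $\ind Q(t)$, and the choice $z=-Xy$ shows that $(Q,K)$ is admissible.
\end{proof}

Let us first prove a bound that is effective when there are few crossings.

\begin{theorem}
\label{small}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ and Assumption \ref{svd}, with $k$ crossings. If $\ell\geq1$ is an integer with $1+\ell(\ell-1)/2\leq k$, then some multiplier has index at most $k-\ell$.
\end{theorem}

\begin{proof}
Take $(Q,K)$ from Lemma \ref{reduction}. Choose disjoint sets $I_1,\dots,I_\ell\subset\{1,\dots,k\}$ with $|I_1|=1$ and $|I_a|=a-1$ for $a\geq2$. Let $y^1\in\R^{I_1}$ be nonzero. For $a=2,\dots,\ell$, choose a nonzero $y^a\in\R^{I_a}$ that solves the $a-2$ equations $(y^b)^\T Qy^a=0$, $2\leq b<a$, and fix its sign so that $(y^1)^\T Qy^a\leq0$.

Put $N_{ab}(t):=(y^a)^\T Q(t)y^b$. The supports are disjoint, so the entries with $a\neq b$ do not depend on $t$, and they are nonpositive. Hence the continuous function
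$$\psi(\alpha,t):=\sum_aN_{aa}(t)\alpha_a+\sum_{a\neq b}N_{ab}\sqrt{\alpha_a\alpha_b}$$
is convex in $\alpha$ on the unit simplex of $\R^\ell$ and affine in $t$. Admissibility at $\sum_a\sqrt{\alpha_a}\,y^a$ gives $\max_{t\in K}\psi(\alpha,t)\geq0$. By the minimax theorem, one $t\in K$ satisfies $\psi(\alpha,t)\geq0$ for all $\alpha$. For this $t$ and every unit vector $\xi\in\R^\ell$,
$$\xi^\T N(t)\xi\geq\psi\big((\xi_1^2,\dots,\xi_\ell^2),t\big)\geq0.$$
Thus $Q(t)$ is positive semidefinite on the $\ell$-dimensional span of $y^1,\dots,y^\ell$.
\end{proof}

\begin{corollary}
\label{wsoc}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ and Assumption \ref{svd}. Then WSOC holds in each of the following cases:
\begin{enumerate}
\item[(a)] the rank increases by at most two;
\item[(b)] condition \eqref{order} holds near $x^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
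If there are $k\leq2$ crossings, WSOC follows from Lemma \ref{reduction} when $k=0$, and otherwise from Theorem \ref{small} with $\ell=k$. By Lemma \ref{structure}, this proves (a).

In case (b), the rank of $J(x)$ is the number of nonzero $\sigma_i(x)$, so $\sigma_i(x)=0$ implies $\sigma_j(x)=0$ for all $j>i$. Suppose that $i<j$ are both crossings, and let $x=x^*+\tau(b_j+\beta b_i)$. Uniformly in $\beta\in[-1,1]$, \eqref{diag} gives
$$\sigma_i(x)=c_i\beta\tau+o(\tau),\qquad\sigma_j(x)=c_j\tau+o(\tau).$$
For small $\tau>0$, the function $\sigma_i$ changes sign along this segment while $\sigma_j$ has no zero on it, a contradiction. So there is at most one crossing.
\end{proof}

Item (b) says that the rank assumption can simply be deleted from \cite[Theorem 3.2]{bhrv}. Item (a) is false without the smooth SVD, by Example \ref{nosvd} with $k=2$. The next example shows that it does not extend to an increase by three.

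\begin{example}
\label{three}
$$\begin{array}{ll}
\mbox{Minimize }&x_4+x_1x_2+x_1x_3+x_2x_3,\\
\mbox{subject to }&\phantom{-}x_1^2+x_2^2-x_3^2-x_4\leq0,\\
&\phantom{-}x_1^2-x_2^2+x_3^2-x_4\leq0,\\
&-x_1^2+x_2^2+x_3^2-x_4\leq0,\\
&-x_1^2-x_2^2-x_3^2-x_4\leq0.
\end{array}$$
Let $x$ be feasible and let $a\leq b\leq c$ be the absolute values of $x_1,x_2,x_3$. The objective is at least
$$(b^2+c^2-a^2)+(ab-ac-bc)=(c-a)(c-b)+b^2-a^2\geq0.$$
Hence $x^*=0$ is a global minimizer, and MFCQ holds with the direction $e_4$. Moreover,
$$J(x)=\frac12\left(\begin{array}{rrrr}1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\\-1&-1&-1&-1\end{array}\right)\Diag(4x_1,4x_2,4x_3,2)$$
is a smooth SVD with $U$ orthogonal and $V=I$. The rank increases from $1$ to $4$.

The multipliers form the unit simplex and $S(x^*)=\{d:d_4=0\}$. The values of $\frac12d^\T\nabla^2_{xx}L(x^*,\mu)d$ at $e_1-e_2$, $e_1-e_3$ and $e_2-e_3$ add up to
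$$-3+2(\mu_1+\mu_2+\mu_3)-6\mu_4\leq-1.$$
Thus WSOC fails.
\end{example}

For large $k$, Theorem \ref{small} improves the trivial bound $k$ only by about $\sqrt{2k}$. To gain a fixed proportion we need two lemmas. The first one finds a point of a convex set that exceeds a given vector in many coordinates.

\begin{lemma}
\label{degree}
Let $K\subset\R^k$ be nonempty and convex, let $s\in\R^k$, and let $E\subset\R^k$ be a subspace. Assume that for every nonzero $y\in E$ there is $t\in K$ with $\sum_i(t_i-s_i)y_i^2>0$. Then some $t\in K$ satisfies $t_i>s_i$ for at least $\dim E$ indices $i$.
\end{lemma}

\begin{proof}
We may assume $E\neq\{0\}$. Let $\mathbb S$ be the unit sphere of $E$. By compactness, there are $t^1,\dots,t^N\in K$ such that the functions $\omega_j(y):=\big(\sum_i(t^j_i-s_i)y_i^2\big)^+$ have no common zero on $\mathbb S$. Then $t(y):=\sum_j\omega_j(y)t^j/\sum_j\omega_j(y)$ is a continuous map from $\mathbb S$ to $K$, and
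$$\sum_i(t_i(y)-s_i)y_i^2=\frac{\sum_j\omega_j(y)^2}{\sum_j\omega_j(y)}>0.$$
Let $P$ be the orthogonal projection onto $E$ and define
$$\Psi(y):=\sum_i(t_i(y)-s_i)^+\,y_i\,Pe_i\in E.$$
We have $y^\T\Psi(y)=\sum_i(t_i(y)-s_i)^+y_i^2>0$, so the segment from $y$ to $\Psi(y)$ avoids the origin. Hence the map $\Psi/\|\Psi\|:\mathbb S\to\mathbb S$ is homotopic to the identity. It has degree one (it is the identity if $\dim E=1$), and so it is onto.

Now $\Psi(y)$ lies in the span of $\{Pe_i: t_i(y)>s_i\}$. If there were always fewer than $\dim E$ such indices, $\mathbb S$ would be covered by finitely many proper subspaces of $E$, which is impossible.
\end{proof}

The second lemma goes in the opposite direction. Regard the coordinates as voters and the points of $K$ as candidates, where voter $i$ prefers a larger $t_i$. The lemma provides two candidates such that nobody is preferred to both by more than three quarters of the voters. For finitely many candidates without ties, it is a case of \cite[Theorem 1]{snl}. For completeness we prove the version we need, following their scheme of a fixed point and independent sampling.

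\begin{lemma}[after Song, Nguyen and Lin \cite{snl}]
\label{pair}
Let $K\subset\R^k$ be nonempty and compact. There are $t',t''\in K$ such that every $t\in K$ satisfies $t_i>\max\{t_i',t_i''\}$ for at most $3k/4$ indices $i$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and define $\Phi(t,s)\in[0,1]^k$ by $\Phi_i(t,s):=\min\{1,(t_i-s_i)^+/\varepsilon\}$. Let $\beta:=\varepsilon+\max_{t\in K}\|t\|_\infty$, and let $\Pi$ be the projection onto $[-\beta,\beta]^k$. Let $\Gamma(s)$ be the convex hull of the vectors $\Phi(t,s)$, where $t$ runs over the maximizers of $\sum_i\Phi_i(\cdot,s)$ on $K$. The map $\Gamma$ has nonempty convex values, and its graph is closed by continuity and Carath\'eodory's theorem.

Kakutani's theorem on $[-\beta,\beta]^k\times[0,1]^k$ gives a pair $(s,\gamma)$ with
$$s=\Pi\big(s+\gamma-(\tfrac12,\dots,\tfrac12)\big),\qquad\gamma\in\Gamma(s).$$
If $s_i=\beta$ then $\gamma_i=0$, and if $s_i=-\beta$ then $\gamma_i=1$. Both cases contradict the first relation. Hence $|s_i|<\beta$, and so $\gamma_i=\frac12$, for all $i$.

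Thus there is a random vector $\mathbf t$, whose finitely many values are maximizers, such that each $\Phi_i(\mathbf t,s)$ has mean $\frac12$. This has two consequences.
\begin{itemize}
\item The maximum of $\sum_i\Phi_i(\cdot,s)$ on $K$ is $k/2$. So every $t\in K$ has $t_i\geq s_i+\varepsilon$ for at most $k/2$ indices.
\item Each event $\mathbf t_i\leq s_i$ has probability at most $\frac12$. Averaging over two independent copies of $\mathbf t$, we find $t',t''\in K$ with $\max\{t_i',t_i''\}\leq s_i$ for at most $k/4$ indices.
\end{itemize}
If $t\in K$ and $t_i\geq\max\{t_i',t_i''\}+\varepsilon$, then $i$ is of one of these two kinds. So there are at most $3k/4$ such indices. Any accumulation point of the pairs $(t',t'')$ as $\varepsilon\to0$ has the required property.
\end{proof}

We are ready for the main result.

\begin{theorem}
\label{main}
Let $x^*$ be a local minimizer of \eqref{problem} that satisfies MFCQ and Assumption \ref{svd}. Suppose that there are at most $k$ crossings, as is the case when the rank increases by at most $k$. Then there is $(\lambda,\mu)\in\Lambda(x^*)$ with
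$$\ind(\lambda,\mu)\leq\frac{7k}{8}.$$
In particular, with no assumption on the rank, there is a multiplier for which $\nabla^2_{xx}L(x^*,\lambda,\mu)$ is positive semidefinite on a subspace of $S(x^*)$ of dimension at least $\frac18\dim S(x^*)$.
\end{theorem}

\begin{proof}
We may assume that there are exactly $k\geq1$ crossings. Take $(Q,K)$ from Lemma \ref{reduction} and put $\pi:=k-\min_{t\in K}\ind Q(t)$. We must show that $\pi\geq k/8$. Each $Q(t)$, $t\in K$, is negative definite on a subspace of codimension at most $\pi$. Hence, for every set $F$ of indices, it is negative definite on a subspace of $\R^F$ of dimension at least $|F|-\pi$.

Let $t',t''\in K$ be given by Lemma \ref{pair}, and define
$$s_i:=\max\{t_i',t_i''\},\qquad F':=\{i:t_i'\geq t_i''\},\qquad F'':=\{i:t_i'<t_i''\}.$$
The form $Q(s)$ agrees with $Q(t')$ on $\R^{F'}$ and with $Q(t'')$ on $\R^{F''}$. So it is negative definite on each of two subspaces $E'\subset\R^{F'}$ and $E''\subset\R^{F''}$ such that $E:=E'\oplus E''$ has dimension at least $k-2\pi$.

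Let $y=y'+y''\neq0$, with $y'\in E'$ and $y''\in E''$. Choose the sign in $\hat y:=y'\pm y''$ so that $\pm(y')^\T Q(s)y''\leq0$. Then
$$\hat y^\T Q(s)\hat y\leq(y')^\T Q(s)y'+(y'')^\T Q(s)y''<0.$$
By admissibility, $\hat y^\T Q(t)\hat y\geq0$ for some $t\in K$. Since $y'$ and $y''$ have disjoint supports, $\hat y_i^2=y_i^2$ for all $i$. Therefore
$$\sum_i(t_i-s_i)y_i^2=\hat y^\T Q(t)\hat y-\hat y^\T Q(s)\hat y>0.$$
Lemma \ref{degree} now gives $t\in K$ with $t_i>s_i$ for at least $k-2\pi$ indices. By the choice of $t'$ and $t''$, we get $k-2\pi\leq3k/4$, that is, $\pi\geq k/8$.

The last assertion follows because there are at most $\dim S(x^*)$ crossings.
\end{proof}

To conclude this section we show that $7/8$ cannot be replaced by a constant smaller than $1/2$. The construction uses the classical Riccati-type completion of squares from the calculus of variations. The count of $2\ell-1$ evaluations on an $\ell$-dimensional space was suggested by real phase retrieval \cite{bce}.

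\begin{theorem}
\label{lower}
For every $k\geq3$ there is a problem \eqref{problem} with quadratic data, and a global minimizer $x^*$ satisfying MFCQ, such that:
\begin{enumerate}
\item[(a)] Assumption \ref{svd} holds with $U$ constant and orthogonal, $V=I$ and $\Sigma$ affine;
\item[(b)] $\dim S(x^*)=k$ and the rank increases by at most $k$;
\item[(c)] every multiplier has index at least $\lfloor(k-1)/2\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell:=\lfloor(k+1)/2\rfloor\geq2$, so that $2\ell-1\leq k$ and $\ell-1=\lfloor(k-1)/2\rfloor$.

\emph{Step 1: a family of forms.} Let $\mathcal P$ be the space of real polynomials of degree less than $\ell$, with the inner product of $L^2(0,1)$. For a continuous function $\theta$ on $[0,1]$, put
\begin{equation}
\label{riccati}
R_\theta(\varphi):=\int_0^1(\varphi'-\theta\varphi)^2=\int_0^1(\varphi')^2+\int_0^1\big(\theta^2\varphi^2-\theta\,(\varphi^2)'\big).
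\end{equation}
If $\varphi,\psi\in\mathcal P$ are orthonormal, then $\varphi\psi'-\psi\varphi'$ is a nonzero polynomial. By compactness, its $L^1(0,1)$ norm is at least a constant $c>0$ that depends only on $\ell$. Since
$$\varphi\psi'-\psi\varphi'=\varphi(\psi'-\theta\psi)-\psi(\varphi'-\theta\varphi),$$
the Cauchy-Schwarz inequality gives $c\leq R_\theta(\varphi)^{1/2}+R_\theta(\psi)^{1/2}$. Hence $R_\theta(\varphi)+R_\theta(\psi)\geq c^2/2$. So the forms $M_\theta(\varphi):=\frac{c^2}{8}\|\varphi\|^2-R_\theta(\varphi)$ satisfy
$$M_\theta(\varphi)+M_\theta(\psi)\leq-c^2/4\quad\mbox{for all orthonormal }\varphi,\psi\in\mathcal P.$$
This inequality passes to convex combinations of the forms $M_\theta$. No such combination is positive semidefinite on a plane, so each has index at least $\ell-1$.

On the other hand, given $\varphi\neq0$ and $\delta>0$, take $\theta=\varphi\varphi'/(\varphi^2+\delta)$. Then $\varphi'-\theta\varphi=\varphi'\delta/(\varphi^2+\delta)$, and $R_\theta(\varphi)\to0$ as $\delta\to0$ by dominated convergence. Thus $M_\theta(\varphi)>0$ for some $\theta$. By compactness of the unit sphere of $\mathcal P$, there are $\theta_1,\dots,\theta_N$ with $\max_jM_{\theta_j}(\varphi)>0$ for all $\varphi\neq0$.

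\emph{Step 2: an admissible pair.} Fix distinct reals $\tau_1,\dots,\tau_k$, and identify $\mathcal P$ with a subspace $E\subset\R^k$ through $y_i=\varphi(\tau_i)$. Since $k\geq2\ell-1$, every linear functional on the polynomials of degree at most $2\ell-2$ is a combination of evaluations at the $\tau_i$. By \eqref{riccati}, $M_\theta(\varphi)+\int_0^1(\varphi')^2$ is such a functional applied to $\varphi^2$. Hence there are a symmetric matrix $Q_0$ and vectors $t^1,\dots,t^N\in\R^k$ with
$$M_{\theta_j}(\varphi)=y^\T(Q_0+\Diag(t^j))y\quad\mbox{for }y\in E.$$
The maximum over $j$ of the right-hand side is positive on a neighborhood of the unit sphere of $E$. Let $Q:=Q_0+\rho P^\perp$, where $P^\perp$ is the orthogonal projection onto $E^\perp$. For large $\rho$ we obtain
\begin{equation}
\label{model}
\max_j\,y^\T Q(t^j)y\geq0\ \ \mbox{for all }y\in\R^k,\qquad \ind Q(t)\geq\ell-1\ \ \mbox{for all }t\in\operatorname{conv}\{t^j\}.
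\end{equation}

\emph{Step 3: orthogonality.} Translating all $t^j$ and correcting the diagonal of $Q$, we may assume that $t^1=(1,\dots,1)$. Append to the list $\{t^j\}$ the vectors $\pm e_a$, and the vectors $\pm(e_a+e_b)$ and $\pm(e_a-e_b)$ for $a<b$. Each new vector is componentwise at most $t^1$, and lowering $t$ cannot decrease $\ind Q(t)$. So \eqref{model} remains true.

We now choose weights $\omega_j>0$ such that
\begin{equation}
\label{moments}
\sum_j\omega_jt^j_at^j_b=0\ \ \mbox{for }a<b,\qquad\sum_j\omega_jt^j_a=0\ \ \mbox{for all }a.
\end{equation}
Give weight one to the original vectors. Give a common weight to $\pm(e_a+e_b)$ and another to $\pm(e_a-e_b)$. These four vectors add twice the difference of the two weights to the first sum for the pair $(a,b)$, and add nothing to the other sums. So the first group of equations can be met. The weights of $e_a$ and $-e_a$ then settle the second group.

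\emph{Step 4: the problem.} In the variables $x=(y,z)\in\R^k\times\R$, consider
$$\mbox{minimize }\ z+\tfrac12y^\T Qy,\quad\mbox{subject to }\ \sqrt{\omega_j}\,\Big(\tfrac12\sum_it^j_iy_i^2-z\Big)\leq0\ \mbox{ for all }j.$$
At a feasible point the objective is at least $\frac12\max_jy^\T Q(t^j)y\geq0$. So $x^*=0$ is a global minimizer. MFCQ holds with the direction $e_{k+1}$, and $S(x^*)=\R^k\times\{0\}$. As $r=1$ and $n=k+1$, (b) holds.

The columns of $J(x)$ are $y_i\,(\sqrt{\omega_j}\,t^j_i)_j$, $i=1,\dots,k$, and $-(\sqrt{\omega_j})_j$. The $k+1$ constant vectors appearing here are nonzero, and they are mutually orthogonal by \eqref{moments}. Normalizing them and completing to an orthonormal basis gives (a).

Finally, the multipliers are the vectors $\mu\geq0$ with $\sum_j\mu_j\sqrt{\omega_j}=1$, and the Hessian of the Lagrangian on $S(x^*)$ is $Q\big(\sum_j\mu_j\sqrt{\omega_j}\,t^j\big)$. So (c) follows from \eqref{model}.
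\end{proof}

\section{Final remarks}
\label{sec:final}

Let $\nu(k)$ be the smallest integer such that some multiplier has index at most $\nu(k)$ at every local minimizer where MFCQ and Assumption \ref{svd} hold and the rank increases by at most $k$. We have proved that
$$\lfloor(k-1)/2\rfloor\leq\nu(k)\leq 7k/8\quad\mbox{for all }k\geq1,$$
whereas without Assumption \ref{svd} the corresponding number is at least $k-1$. Theorems \ref{small} and \ref{lower} give the first values:
$$\begin{array}{c|ccccccc}
k&1&2&3&4&5&6&7\\\hline
\nu(k)&0&0&1&1&2&2\mbox{ or }3&3
\end{array}$$
We do not know whether $\nu(k)=\lfloor(k-1)/2\rfloor$ for every $k$.

Our results complement Theorem \ref{plusone} and do not contain it. Indeed, by Lemma \ref{structure}, a smooth SVD with a rank increase of one forces $H(w)$ to have rank at most one on $S(x^*)$ for every $w\in\Ker J(x^*)^\T$. This also explains why no smooth SVD exists in \cite[Example 3.3]{bhrv}, where a form of rank two appears.

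The proofs of Theorems \ref{small} and \ref{main} use the SVD only through Lemma \ref{structure}. They therefore apply whenever some basis of $S(x^*)$ makes the Hessians of the Lagrangian at all multipliers agree outside $k$ diagonal entries. The proof of Theorem \ref{main} is not constructive, and it would be interesting to know whether a multiplier with the stated index can be computed efficiently.

\end{document}
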